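\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\Pow}{\mathscr{P}}
\newcommand{\Add}{\mathrm{Add}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Move}{\mathrm{Move}}

\begin{document}

\begin{center}
{\LARGE\bfseries An Eighth-Root Law for\\[2mm] Successive Rough Set Approximations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{8mm}

\noindent\textbf{Abstract.} We ask how many operators on the powerset of an $n$-element set can be decomposed into lower and upper rough set approximations, when any number of layers and any equivalence relations are allowed. We prove that the binary logarithm of this number is $(\frac18+O(1/\log n))\,n\binom{n}{\lfloor n/2\rfloor}$. The number is therefore the $(\frac18+o(1))$-th power of the number of all monotone operators. The constant marks a threshold. A successive approximation with more than $(\frac18+\varepsilon)2^n$ output sets is controlled by $O(1/\varepsilon)$ points, whatever its number of layers, and $\frac18$ cannot be lowered. The largest family of sets which successive approximations can permute arbitrarily has asymptotically one eighth of the size of the middle level. Finally, three hidden points raise the exponent from $\frac18$ to $1$, while $(1+o(1))n$ hidden points are necessary and sufficient to obtain every monotone operator which fixes the empty set.

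\vspace{4mm}
\noindent\textbf{Keywords:} Successive Approximations $\cdot$ Monotone Operators $\cdot$ Dedekind Numbers $\cdot$ Gossip Monoid

\section{Many Successive Approximations}

In \cite{Gop}, Gopaulsingh studied the operators $L_2L_1$, $U_2U_1$, $U_2L_1$ and $L_2U_1$, which pass a subset of a finite set $V$ through the rough approximations of two equivalence relations. That paper decides from the table of an operator whether it has one of these forms, and characterises when the two relations are unique. Its motivation is to model a system with built-in layers of approximation. This suggests a question about the model itself. If the number of layers is not limited, how many different tables can such a system have?

Call a finite composition of lower and upper approximations on $V$ a \emph{successive approximation}, and let $s_n$ be the number of these operators when $|V|=n$. All of them are monotone. On the other hand, every layer other than the identity destroys information, and no set $X$ can be saved for later use. We will find what this costs:
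\[
\log_2 s_n=\Big(\frac18+O\Big(\frac1{\log n}\Big)\Big)\,n\binom{n}{\lfloor n/2\rfloor}.
\]
For all monotone operators, the same formula holds with $1$ in place of $\frac18$.

In Section 3 we obtain the lower bound by constructing a large family of sets on which successive approximations induce every self-map. In Section 4 we prove a decomposition theorem. It says that a product of approximations keeps a very simple form until only about $2^n/8$ output sets remain. In Section 5 we deduce the formula, a sharp threshold for the number of output sets, and an analogue of Sperner's theorem. In Section 6 we let the equivalence relations involve additional points which the observer does not see.

The closest earlier counting problem concerns layers of a single type, which appear as sequential rough sets in \cite[Section 2.8]{FS}. Products of upper approximations correspond to products of equivalence relations. These form the gossip monoid, for which Fenner, Johnson and Kambites \cite{FJK} proved that membership is NP-complete. Brouwer, Draisma and Frenk \cite{BDF} computed its order for $n\le9$. Since its elements are relations, it has at most $2^{n^2}$ of them. Compositions of a few fixed closure operators and their duals are the subject of Kuratowski-type theorems, see for example \cite{SW}. We know of no earlier determination of the asymptotics of $\log s_n$.

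Our question is also related to computation without memory \cite{BGT,GR}, where one coordinate of a vector is updated at a time. Arbitrary updates are allowed there, and every self-map of $\{0,1\}^n$ can be computed with no extra coordinates. Bridoux \cite{Bri} studied how many extra coordinates are needed if each may be updated only once. In our setting the number of updates is unlimited, but they are monotone and irreversible. The two outside ingredients specific to our proofs are the estimate of Kleitman and Markowsky \cite{Kle,KM} for the number of monotone Boolean functions and, in Section 6, an operator of Nechiporuk \cite{Nec}.

\section{Basic Concepts}

Throughout, $V$ is a set with $n$ elements, called \emph{points}, and logarithms have base $2$. For an equivalence relation $E$ on $V$, the lower and upper approximations \cite{Paw} are
\[
L_E(X)=\{v\in V\mid [v]_E\subseteq X\},\qquad U_E(X)=\{v\in V\mid [v]_E\cap X\ne\emptyset\}.
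\]
Products are read from right to left, and the empty product is the identity. The members of the range of an operator are its \emph{output sets}.

We identify $\Pow(V)$ with $\{0,1\}^V$. The vector obtained from $x$ by flipping coordinate $p$ is written $x^p$, and $\{x,x^p\}$ is called a \emph{$p$-pair}. A \emph{subcube} is a set of vectors defined by fixing some coordinates. Its \emph{codimension} is the number of coordinates fixed.

\subsection{Steps}

For distinct points $p,q$, let $L_{pq}$ and $U_{pq}$ be the approximations of the equivalence relation whose only non-singleton class is $\{p,q\}$. We call them the lower and upper \emph{steps acting on} $\{p,q\}$. The first replaces both $x_p$ and $x_q$ by $x_p\wedge x_q$, and the second replaces both by $x_p\vee x_q$. The \emph{neutral value} of an upper step is $0$ and its \emph{absorbing value} is $1$. For a lower step these are exchanged. Complementing all coordinates exchanges the two types of step, and we refer to this as \emph{duality}.

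If $\{p_1,\dots,p_k\}$ is a class of $E$, then applying $L_{p_1p_2},\dots,L_{p_1p_k}$ twice over has the effect of $L_E$ on that class. The same holds for $U_E$. Hence the successive approximations are exactly the products of steps. A sequence of steps is \emph{reduced} if no shorter sequence has the same product. A block of consecutive terms in a reduced sequence is again reduced.

\subsection{Monotone Operators}

Put $N_n=\binom n{\lfloor n/2\rfloor}$, and note that $N_n\le 2N_{n-1}$. Let $D_n$ be the number of monotone functions $\{0,1\}^n\to\{0,1\}$, so that there are $D_n^{\,n}$ monotone operators on $\Pow(V)$. Kleitman and Markowsky \cite{KM}, sharpening \cite{Kle}, proved that
\[
\log D_n=\big(1+O(\log n/n)\big)N_n .
\]
By Stirling's formula, $N_n=(1+O(1/n))\,2^n\sqrt{2/(\pi n)}$. So, uniformly for integers $0\le z\le n/2$,
\begin{equation}\label{ded}
2^z\log D_{n-z}=\Big(1+O\Big(\frac{z+\log n}{n}\Big)\Big)N_n .
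\end{equation}

\section{Rearranging Families of Sets}

Layers of one type can only shrink sets, or only enlarge them. The following example shows that mixed layers can also exchange sets.

\vspace{2mm}
\noindent\textbf{Example 3.1.} Let $V=\{1,2,3,4\}$, and put $M_{ij}=L_{i4}U_{ij}$ for distinct $i,j\le3$. Then $M_{ij}$ sends $\{i\}$ to $\{j\}$, and it fixes $\{k\}$ for the remaining $k\le3$. Hence $M_{32}M_{21}M_{13}$ exchanges $\{1\}$ and $\{2\}$.

\vspace{2mm}
The points $3$ and $4$ served here as working space. From now on in this section we reserve three points $a,b,c$ for this purpose and put $W=V\setminus\{a,b,c\}$. Call a map $\Pow(W)\to\Pow(W)$ \emph{available} if it is the restriction of a successive approximation on $V$. Compositions of available maps are available. For $A\subseteq B\subseteq W$ and $X\subseteq W$ define
\[
\Add_{A,B}(X)=\begin{cases}X\cup B&\text{if }A\subseteq X,\\X&\text{otherwise,}\end{cases}
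\qquad
\Cut_{B,A}(X)=\begin{cases}X\cap A&\text{if }X\subseteq B,\\X&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{avail}
The map $\Add_{A,B}$ is available if $A\neq\emptyset$, and $\Cut_{B,A}$ is available if $B\ne W$.
\end{lemma}

\begin{proof}
Let $u,w$ be distinct points of $W\cup\{b\}$. On vectors with $x_a=x_c=0$, the product $L_{ac}U_{cu}U_{wc}$ replaces $x_u$ by $x_u\vee x_w$ and changes nothing else. In the same way, $L_{ac}L_{cu}U_{wc}$ replaces $x_u$ by $x_u\wedge x_w$, and $L_{au}$ replaces $x_u$ by $0$.

For $\Add_{A,B}$, start with $x_b=0$ and use these operations to make $x_b=\bigwedge_{w\in A}x_w$. Replace $x_u$ by $x_u\vee x_b$ for each $u\in B\setminus A$, and reset $x_b$ to $0$. For $\Cut_{B,A}$, make $x_b=\bigvee_{w\in W\setminus B}x_w$. Replace $x_u$ by $x_u\wedge x_b$ for each $u\in B\setminus A$, and reset $x_b$ to $0$.
\end{proof}

Reserving a fourth point would halve the size of the family we are looking for. We avoid this by using an antichain which is spread over many levels.

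Let $n$ be large, $k=\lfloor\frac13\log n\rfloor$ and $d=2^k-2$. Split $W$ into a set $Z$ of size $k$ and a set $Y$ of size $m=n-3-k$, and put $r=\lfloor m/2\rfloor$. For large $n$ we have
\begin{equation}\label{room}
d\ge1,\qquad r+d<m,\qquad 2(n+1)^d\le\binom mr .
\end{equation}
List the proper subsets of $Z$ as $Z_0,\dots,Z_d$ in order of non-increasing size, so that $Z_i\subseteq Z_j$ implies $i\ge j$. A \emph{site} is a set $A\subseteq Y$ with $r\le|A|\le r+d$. Put
\[
A^*=A\cup Z_{|A|-r},\qquad \mathscr A=\{A^*\mid A\text{ is a site and }|A|>r\}.
\]
If $A^*\subseteq B^*$ then $A\subseteq B$ and $|A|\ge|B|$, so $A=B$. Thus the sets $A^*$ form an antichain. The sites of size $r$ will be used for temporary storage.

\begin{lemma}\label{move}
For any sites $A,B$ there is an available map $\Move_{A,B}$ which sends $A^*$ to $B^*$, and which fixes $C^*$ for every site $C$ that is neither a subset of $A$ nor a proper subset of $B$.
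\end{lemma}

\begin{proof}
Apply, in this order,
\[
\Add_{A^*,\,A\cup Z},\qquad\Cut_{A\cup Z,\,Z},\qquad\Add_{Z,\,B\cup Z},\qquad\Cut_{B\cup Z,\,B^*}.
\]
These maps are available by Lemma \ref{avail}. They take $A^*$ in turn to $A\cup Z$, $Z$, $B\cup Z$ and $B^*$. The first three fix $C^*$ because $A^*\not\subseteq C^*$, $C\not\subseteq A$ and $Z\not\subseteq C^*$ respectively. The last fixes $C^*$ because either $C\not\subseteq B$ or $C=B$.
\end{proof}

\noindent\textbf{Algorithm 3.1: For Exchanging Two Members $A^*,B^*$ of $\mathscr A$}

\vspace{2mm}
\noindent\textbf{1.} List the sites of size greater than $r$ which are contained in $A$ or in $B$ as $C_1,\dots,C_e$, in order of non-decreasing size. Let $\tau$ be the transposition of the indices of $A$ and $B$.

\vspace{2mm}
\noindent\textbf{2.} Choose distinct sites $Q_1,\dots,Q_e$ of size $r$ which are contained in neither $A$ nor $B$.

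\vspace{2mm}
\noindent\textbf{3.} For $i=1,\dots,e$, apply $\Move_{C_i,Q_i}$.

\vspace{2mm}
\noindent\textbf{4.} For $i=e,\dots,1$, apply $\Move_{Q_{\tau(i)},C_i}$.

\vspace{3mm}
\noindent We verify the algorithm in the next proof.

\begin{theorem}\label{free}
For large $n$, the family $\mathscr A\subseteq\Pow(W)$ has at least $(\frac18-O(n^{-1/3}))N_n$ members, and every map $\mathscr A\to\mathscr A$ is the restriction of a successive approximation on $V$.
\end{theorem}

\begin{proof}
A site contains at most $(n+1)^d$ sites. So $e$, together with the number of sites of size $r$ contained in $A$ or $B$, adds up to at most $2(n+1)^d$. By \eqref{room}, the choice in part 2 of the algorithm is possible.

Follow all members of $\mathscr A$ through the algorithm. Call a site $C$ \emph{occupied} when $C^*$ is the current image of one of them. When $\Move_{C_i,Q_i}$ is applied, every site properly contained in $C_i$ is unoccupied. Indeed, such a site either has size $r$ and is never used, or is some $C_j$ with $j<i$. Also $Q_i$ is unoccupied and properly contains no site. By Lemma \ref{move}, only the image $C_i^*$ moves. When $\Move_{Q_{\tau(i)},C_i}$ is applied, the sites $C_1,\dots,C_i$ are still unoccupied, so the same argument shows that only $Q_{\tau(i)}^*$ moves. In the end $C_{\tau(i)}^*$ has gone to $C_i^*$ for each $i$. Thus the algorithm exchanges $A^*$ and $B^*$ and fixes the rest of $\mathscr A$.

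If $A,B$ are distinct sites of size $r+1$, then $\Move_{A,B}$ sends $A^*$ to $B^*$ and fixes the rest of $\mathscr A$. One such map and the transpositions generate all self-maps of a finite set. Finally,
\[
|\mathscr A|=\sum_{i=1}^d\binom m{r+i}\ge d\,\big(1-O(d^2/n)\big)N_m,
\]
where $N_m\ge2^{-k-3}N_n$, $\ d\,2^{-k}=1-O(n^{-1/3})$ and $d^2/n\le n^{-1/3}$.
\end{proof}

\section{Decomposing Long Successive Approximations}

The construction above gave up three points, and with them a factor of $8$. We now show that no other way of arranging the layers avoids this loss. It is not enough to observe that many points are acted on, as the next example shows.

\vspace{2mm}
\noindent\textbf{Example 4.1.} Fix distinct points $q,r$. Apply $L_{qr}$, and then, for each other point $p$ in turn, apply $U_{pq}$ followed by $L_{qr}$. The resulting operator sends $X$ to $V$ if $q,r\in X$, and to $X\setminus\{q,r\}$ otherwise. Every point has been acted on, and there are still $2^{n-2}+1$ output sets.

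\vspace{2mm}
In this example two points decide what happens to all the others. The following definition describes this kind of behaviour.

\begin{definition}
An operator $G$ on $\{0,1\}^V$ is \textbf{controlled} by $S\subseteq V$ if there is an injection $\pi:V\setminus S\to V$ such that $G(x)_{\pi(v)}$ is a function of $x_v$ and $x|_S$ for each $v\in V\setminus S$, and every other coordinate of $G(x)$ is a function of $x|_S$. The points $\pi(v)$ are called \textbf{outer} and the remaining points \textbf{inner}.
\end{definition}

We may always move a point $v$ into $S$, which makes $\pi(v)$ inner. If a step $\gamma$ acts on two inner points, then $\gamma G$ is also controlled by $S$. The pattern in Example 4.1 is one more way of preserving control.

\begin{definition}
Steps $\gamma_0,\gamma_1,\gamma_2$ form a \textbf{bounce at} $p$ if there are points $q,r$, with $p,q,r$ distinct, such that $\gamma_0$ acts on $\{q,r\}$, $\gamma_1$ acts on $\{p,q\}$, $\gamma_2$ acts on $\{p,r\}$ or on $\{q,r\}$, and $\gamma_1,\gamma_2$ have opposite types.
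\end{definition}

After $\gamma_0$, the values at $p,q,r$ have the form $(e,f,f)$. If $\gamma_1$ is an upper step, then the effect of $\gamma_2\gamma_1$ is
\begin{equation}\label{bounce}
(e,f,f)\mapsto(f,\,e\vee f,\,f)\qquad\text{or}\qquad(e,f,f)\mapsto(e\vee f,\,f,\,f),
\end{equation}
according as $\gamma_2$ acts on $\{p,r\}$ or on $\{q,r\}$. The case of a lower step is dual. So after a bounce, the value $e$ still affects at most one coordinate.

\subsection{Bounding the Sets Which Remain Distinguishable}

We need two lemmas. In both, $p,q$ are fixed distinct points, and a vector is written as $(x_p,x_q,\omega)$, where $\omega$ lists the remaining coordinates.

\begin{lemma}\label{twopairs}
Let $p,q,r,s$ be distinct points and let $H$ be a successive approximation. Let $I$ be a set of vectors $\omega\in\{0,1\}^{V\setminus\{p,q\}}$ with $\omega_r=\omega_s$. Suppose that $H$ is injective on $\{(b,b,\omega)\mid b\in\{0,1\},\ \omega\in I\}$, and that some coordinate is constant on the image of this set. Then $|I|\le2^{n-4}$.
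\end{lemma}

\begin{proof}
Write $H$ as a product of steps. Let $W$ now denote the set consisting of $p,q,r,s$ and all points acted on, and regard $H$ as an operator on $\{0,1\}^W$. Put
\[
\Omega=\{\omega\in\{0,1\}^{W\setminus\{p,q\}}\mid\omega_r=\omega_s\},\qquad H_b(\omega)=H(b,b,\omega),\qquad M=2^{|W|-4}.
\]
Call a subset of $\Omega$ \emph{separated} if both $H_0$ and $H_1$ are injective on it. Call $\omega$ \emph{low} if $H_0(\omega)$ is the all-zero vector, and \emph{high} if $H_1(\omega)$ is the all-one vector. A separated set has at most one low member and at most one high member.

\vspace{2mm}
\noindent\textbf{Claim:} A separated set with no low and no high member has at most $M-1$ members.

\vspace{2mm}
The claim implies that a separated set has at most $M$ members if it lacks one of these two kinds, and at most $M+1$ members in any case.

We prove the claim by induction on the number of steps. For the empty product, $\Omega=\{00,11\}$ consists of a low and a high vector, and $M=1$. Now let $H'=\gamma H$, with corresponding set $W'$. By duality we may assume that $\gamma$ is an upper step. Let $I'$ be separated for $H'$, with no member which is low or high for $H'$.

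If $W'=W$, then $I'$ has the same properties for $H$, since $\gamma$ fixes the all-zero and all-one vectors. So $|I'|\le M-1$.

Suppose that $W'$ has one new point. For $i\in\{0,1\}$, the slice $I_i=\{\omega\mid(\omega,i)\in I'\}$ is separated for $H$. If $\omega$ is high for $H$, then $(\omega,0)$ and $(\omega,1)$ are both high for $H'$. If $\omega$ is low for $H$, then $(\omega,0)$ is low for $H'$. Hence $|I_0|\le M-1$ and $|I_1|\le M$, which gives $|I'|\le2M-1$.

Suppose that $W'$ has two new points, and define the slices $I_{00},I_{01},I_{10},I_{11}$ in the same way. The first is separated for $H$ and has no low member. Since $\gamma$ sends $01$, $10$ and $11$ to $11$, the other three are pairwise disjoint, and their union is separated for $H$ and has no high member. Hence $|I'|\le2M\le4M-1$. This proves the claim.

Now cut $I$ into $2^{n-|W|}$ slices by fixing the coordinates outside $W$. Each slice is separated. If the constant coordinate lies in $W$, then no slice has a high member when the constant is $0$, and no slice has a low member when it is $1$. So each slice has at most $M$ members. If the constant coordinate lies outside $W$, then at least half of the slices are empty, and the others have at most $M+1\le2M$ members. In both cases $|I|\le2^{n-|W|}M=2^{n-4}$.
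\end{proof}

\begin{lemma}\label{key}
Let $\gamma_0,\gamma_1,\dots,\gamma_\ell$ be a reduced sequence of steps with $\ell\ge3$. Suppose that $\gamma_1$ acts on $\{p,q\}$, that $\gamma_0$ does not act on $p$, and that $\gamma_0,\gamma_1,\gamma_2$ do not form a bounce at $p$. Put $H=\gamma_\ell\cdots\gamma_1$. Let $J$ be a subset of the range of $\gamma_0$ such that:

\vspace{1mm}
\noindent(i) $J$ is a union of $p$-pairs, and $x_q$ is the neutral value of $\gamma_1$ for all $x\in J$;

\vspace{1mm}
\noindent(ii) $H$ is injective on $J$, and some coordinate is constant on $H(J)$.

\vspace{1mm}
\noindent Then $|J|\le2^{n-3}$.
\end{lemma}

\begin{proof}
By duality let $\gamma_1=U_{pq}$. By (i) there is a set $I$ with
\[
J=\{(b,0,\omega)\mid b\in\{0,1\},\ \omega\in I\},\qquad\gamma_1(J)=\{(b,b,\omega)\mid b\in\{0,1\},\ \omega\in I\}.
\]
We must show that $|I|\le2^{n-4}$.

If $\gamma_0$ acts on a pair $\{r,s\}$ disjoint from $\{p,q\}$, then $\omega_r=\omega_s$ on $I$, and Lemma \ref{twopairs} applies to $I$ and $\gamma_\ell\cdots\gamma_2$. If $\gamma_2$ acts on a pair disjoint from $\{p,q\}$, then it acts on $\omega$ alone, and $|\gamma_2(I)|=|I|$ by (ii). In this case Lemma \ref{twopairs} applies to $\gamma_2(I)$ and $\gamma_\ell\cdots\gamma_3$.

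We may therefore assume that $\gamma_0$ acts on $\{q,r\}$ for some $r\ne p$, so that $\omega_r=0$ on $I$, and that $\gamma_2$ acts on at least one of $p,q$. It does not act on both, because then $\gamma_2\gamma_1=\gamma_1$. Let $s\notin\{p,q\}$ be its other point.

Suppose that $s\ne r$, and let $b$ be the absorbing value of $\gamma_2$. Then $\gamma_2(b,b,\omega)$ does not depend on $\omega_s$. By (ii), no two members of $I$ differ only at $s$. Together with $\omega_r=0$, this gives $|I|\le2^{n-4}$.

Suppose that $s=r$. As there is no bounce, $\gamma_2$ is an upper step. Every output of $\gamma_2\gamma_1\gamma_0$ then has equal values at $p,q,r$. Moreover, $\gamma_2\gamma_1(J)$ consists of the vectors $(b,b,b,\omega')$, where $b\in\{0,1\}$ and $\omega'$ ranges over a set $I'\subseteq\{0,1\}^{V\setminus\{p,q,r\}}$ with $|I'|=|I|$. Since the sequence is reduced, $\gamma_3$ acts on a point $u\notin\{p,q,r\}$. If its other point lies in $\{p,q,r\}$, take $b$ to be its absorbing value. Then (ii) shows that no two members of $I'$ differ only at $u$. Otherwise $\gamma_3$ maps $I'$ injectively to vectors in which two given coordinates agree. In both cases $|I'|\le2^{n-4}$.
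\end{proof}

\subsection{The Decomposition Theorem}

\begin{theorem}\label{decomp}
Let $K\ge4$ be an integer and let $F$ be a successive approximation on $V$. Then at least one of the following holds:

\vspace{1mm}
\noindent(i) $F$ is controlled by a set of at most $2K$ points;

\vspace{1mm}
\noindent(ii) $F=F'G$ for successive approximations $F'$ and $G$, where $G$ is controlled by a set of at most $2K$ points and has at most $\big(\frac18+\frac{15}{K-3}\big)2^n$ output sets.
\end{theorem}

\begin{proof}
The identity is controlled by $\emptyset$. Otherwise write $F=\gamma_T\cdots\gamma_1$ with a reduced sequence of steps and $T\geq1$. Let $G_t=\gamma_t\cdots\gamma_1$ and let $P_t$ be its range. The sizes $|P_t|$ are non-increasing.

We go through the sequence while maintaining a set $S$ and an injection $\pi$ such that $G_t$ is controlled by $S$ and both points of $\gamma_t$ are inner. At $t=1$, let $S$ be the pair on which $\gamma_1$ acts and let $\pi$ be the inclusion. Suppose that we have reached a time $t<T$. If both points of $\gamma_{t+1}$ are inner, pass to $t+1$. Otherwise choose an outer point $p=\pi(v)$ of $\gamma_{t+1}$. Note that $\gamma_t$ does not act on $p$. There are two cases.

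\vspace{1mm}
\noindent(a) Suppose that $t+2\le T$ and that $\gamma_t,\gamma_{t+1},\gamma_{t+2}$ form a bounce at $p$. Redefine $\pi(v)$ to be the point of $\gamma_{t+1}$ on which $\gamma_{t+2}$ does not act, and pass to $t+2$ with the same $S$. By \eqref{bounce}, the required properties are preserved.

\vspace{1mm}
\noindent(b) Otherwise call $t$ \emph{critical}. Add to $S$ the one or two points which $\pi$ sends to points of $\gamma_{t+1}$, and pass to $t+1$.

\vspace{1mm}
If there are fewer than $K$ critical times, then (i) holds. So let $t_1<\dots<t_K$ be the first $K$ of them. Let $S_j,p_j,v_j$ be the values of $S,p,v$ at time $t_j$, before $S$ is enlarged, and let $q_j$ be the other point of $\gamma_{t_j+1}$. Then $|S_j|\le2j$, the points $v_j$ are distinct, and $v_i\notin S_j$ for $i\ge j$. Put $\delta_j=|P_{t_j}|/2^n$. We will show that $\delta_K\le\frac18+\frac{15}{K-3}$, so that (ii) holds with $G=G_{t_K}$.

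Split $P_{t_j}$ into three parts. Let $B_j$ consist of the $y\in P_{t_j}$ with $y^{p_j}\notin P_{t_j}$. The rest of $P_{t_j}$ is a union of $p_j$-pairs. Let $C_j$ be the union of those pairs in which coordinate $q_j$ has the absorbing value of $\gamma_{t_j+1}$, and let $R_j$ be the union of those in which it has the neutral value. Put $\eta_j=(|B_j|+|C_j|)/2^n$.

\vspace{2mm}
\noindent\textbf{Claim 1:} $\sum_{j=1}^K\eta_j\le3$.

\vspace{2mm}
The step $\gamma_{t_j+1}$ identifies the two members of each $p_j$-pair in $C_j$. Hence $|C_j|\le2(|P_{t_j}|-|P_{t_j+1}|)$, and $\sum_j|C_j|\le2\cdot2^n$.

To treat the sets $B_j$, fix an input $x$ and suppose that $G_{t_j}(x)\in B_j$. Flipping $v_j$ in $x$ can change only coordinate $p_j$ of $G_{t_j}(x)$. By the definition of $B_j$, it therefore changes nothing. That coordinate is a function of $x_{v_j}$ and $x|_{S_j}$, so
\begin{equation}\label{dead}
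G_t(z)=G_t(z^{v_j})\quad\text{for all }t\ge t_j\text{ and all }z\text{ with }z|_{S_j}=x|_{S_j}.
\end{equation}
Let $j_1<j_2<\cdots$ be the indices $j$ with $G_{t_j}(x)\in B_j$. Starting from $x$, flip any subset of $v_{j_1},\dots,v_{j_i}$, in decreasing order of index. When $v_j$ is flipped, the points flipped before it lie outside $S_j$. So \eqref{dead} applies each time, and the value of $G_{t_{j_i}}$ does not change. Thus the fibre of $G_{t_{j_i}}$ containing $x$ has at least $2^i$ members. Counting each output through its fibre gives
\[
\sum_{j=1}^K|B_j|=\sum_x\ \sum_{j:\,G_{t_j}(x)\in B_j}\frac1{|G_{t_j}^{-1}(G_{t_j}(x))|}\le\sum_x\sum_{i\ge1}2^{-i}=2^n .
\]
This proves Claim 1.

\vspace{2mm}
\noindent\textbf{Claim 2:} For $1\le j\le K-3$ we have $\delta_j\le\frac18+\eta_j+2\eta_{j+3}+2(\delta_j-\delta_{j+3})$.

\vspace{2mm}
The product $H=\gamma_{t_{j+3}}\cdots\gamma_{t_j+1}$ has at least three factors and maps $P_{t_j}$ onto $P_{t_{j+3}}$. Choose $Q\subseteq P_{t_j}$ which $H$ maps bijectively onto $R_{j+3}$. Let $J$ be the union of the $p_j$-pairs contained in $R_j\cap Q$. Then
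\[
|J|\ge|R_j|-2|P_{t_j}\setminus Q|=\big(\delta_j-\eta_j-2(\delta_j-\delta_{j+3}+\eta_{j+3})\big)2^n .
\]
Since $t_j$ is critical, the sequence $\gamma_{t_j},\dots,\gamma_{t_{j+3}}$ satisfies the assumptions of Lemma \ref{key} with $p=p_j$ and $q=q_j$. The set $J$ lies in the range of $\gamma_{t_j}$. It satisfies (i) of that lemma by the definition of $R_j$. It satisfies (ii) because $J\subseteq Q$ and coordinate $q_{j+3}$ is constant on $R_{j+3}$. Hence $|J|\le2^n/8$, which proves Claim 2.

\vspace{2mm}
Finally, sum Claim 2 over $j$. Since $\delta_j\ge\delta_K$ and $\sum_j(\delta_j-\delta_{j+3})\le3$, Claim 1 gives
\[
(K-3)\big(\delta_K-\tfrac18\big)\le3+6+6=15.\qedhere
\]
\end{proof}

\section{Counting Successive Approximations}

To use Theorem \ref{decomp}, we count the choices for $G$ and then the possible restrictions of $F'$ to the range of $G$.

\begin{lemma}\label{few}
At most $2^n\,n!\,3^{n2^k}$ monotone operators are controlled by a set of at most $k$ points. The range of each is a union of at most $2^k$ subcubes.
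\end{lemma}

\begin{proof}
There are at most $2^nn!$ choices for $S$ and $\pi$. Once $x|_S$ is fixed, each inner coordinate is constant. By monotonicity, coordinate $\pi(v)$ is then one of the three functions $0$, $1$, $x_v$. This gives the count. It also shows that the inputs with a given value of $x|_S$ are mapped onto a subcube.
\end{proof}

\begin{lemma}\label{onrange}
Let $P\subseteq\{0,1\}^V$ be a union of at most $\sqrt n$ subcubes, and let $|P|=\delta2^n$. Then the logarithm of the number of monotone functions $P\to\{0,1\}$ is at most $\big(\delta+O(n^{-1/2}\log n)\big)N_n$, with an absolute implied constant.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\log n\rceil$. The given subcubes of codimension at most $\ell$ fix $z\le\ell\sqrt n$ coordinates between them. Their union is therefore a disjoint union of subcubes of codimension $z$, and there are at most $\delta2^z$ of these. Each remaining subcube has dimension less than $n-\ell$. A monotone function on $P$ is determined by its restrictions to all these pieces, and the restrictions are monotone. So the logarithm in question is at most
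\[
\delta2^z\log D_{n-z}+\sqrt n\,\log D_{n-\ell}.
\]
Now apply \eqref{ded} to both terms.
\end{proof}

We can now answer the question of Section 1.

\begin{theorem}\label{main}
The number $s_n$ of successive approximations on an $n$-element set satisfies
\[
\log s_n=\Big(\frac18+O\Big(\frac1{\log n}\Big)\Big)\,n\binom n{\lfloor n/2\rfloor}.
\]
In particular, $s_n$ is the $(\frac18+o(1))$-th power of the number of monotone operators on $\Pow(V)$.
\end{theorem}

\begin{proof}
By Theorem \ref{free},
\[
\log s_n\ge|\mathscr A|\log|\mathscr A|\ge\big(\tfrac18-O(n^{-1/3})\big)nN_n .
\]
For the upper bound, let $n$ be large and apply Theorem \ref{decomp} with $K=\lfloor\frac14\log n\rfloor$. Then $2^{2K}\le\sqrt n$. By Lemma \ref{few}, there are $2^{O(n^{3/2})}$ choices for $F$ in case (i), and as many for $G$ in case (ii). In case (ii), the range $P$ of $G$ is a union of at most $\sqrt n$ subcubes. The operator $F$ is determined by $G$ and by the restrictions to $P$ of the $n$ coordinates of $F'$, which are monotone. Lemma \ref{onrange} gives
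\[
\log s_n\le O(n^{3/2})+n\Big(\frac18+\frac{15}{K-3}+O(n^{-1/2}\log n)\Big)N_n,
\]
as required. The last statement follows from \eqref{ded} with $z=0$.
\end{proof}

\subsection{Two Further Meanings of the Constant}

Call a family $\mathscr F\subseteq\Pow(V)$ \emph{freely permutable} if each of its permutations is the restriction of a successive approximation. If all monotone operators were allowed, such families would be exactly the antichains. By Sperner's theorem their largest size would then be $N_n$.

\begin{corollary}
The largest size of a freely permutable family is $\big(\frac18+O(1/\log n)\big)N_n$.
\end{corollary}

\begin{proof}
Let $M$ be this size. Theorem \ref{free} gives the lower bound, and hence $\log(M!)=M(n-O(\log n))$. Since $M!\le s_n$, Theorem \ref{main} gives the upper bound.
\end{proof}

The next result gives a necessary condition for decomposability which can be read from the table of an operator and does not involve the number of layers.

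\begin{corollary}
Fix $\varepsilon>0$.

\vspace{1mm}
\noindent(i) A successive approximation with more than $(\frac18+\varepsilon)2^n$ output sets is controlled by a set of at most $30/\varepsilon+8$ points. There are at most $2^{O(n\log n)}$ such operators, with the implied constant depending on $\varepsilon$.

\vspace{1mm}
\noindent(ii) For large $n$, at least $2^{2^{n/2}}$ successive approximations have more than $(\frac18-\varepsilon)2^n$ output sets.
\end{corollary}

\begin{proof}
For (i), take $K=\lceil15/\varepsilon\rceil+3$ in Theorem \ref{decomp}. The second case of that theorem is impossible, since $F'G$ has no more output sets than $G$. The count follows from Lemma \ref{few}.

For (ii), let $W$ be as in Section 3 and fix $w\in W$. Given a family $\mathscr B$ of subsets of $W\setminus\{w\}$ of size $\lceil2n/3\rceil$, compose the maps $\Add_{A,A\cup\{w\}}$ for $A\in\mathscr B$. The result is available, and its values on sets of that size determine $\mathscr B$. It fixes all subsets of $W$ of size less than $2n/3$, and there are $(1-o(1))2^{n-3}$ of these. Finally, $\binom{n-4}{\lceil2n/3\rceil}\ge2^{n/2}$ for large $n$.
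\end{proof}

\noindent\textbf{Remark 5.1.} By Lemma \ref{few}, almost none of the operators in (ii) are controlled by $n/3$ or fewer points. So the constant $\frac18$ in (i) cannot be lowered.

\subsection{A Conceptual Reading}

Informally, the three factors of $2$ correspond to the points $a,b,c$ of Lemma \ref{avail}. A step overwrites both of its points, so a value can be read safely only from a copy, which is held at $c$. The copy must afterwards be erased, which needs a known constant, held at $a$. To combine many values one also needs a place for the partial result, which is $b$. A long product need not keep these roles at fixed points, or use exact constants. Theorem \ref{decomp} shows that it gains asymptotically nothing from this freedom.

\section{Adding Hidden Points}

A layered system may work with more objects than we can observe. Say that an operator $F$ on $\Pow(V)$ is \emph{realised with $h$ hidden points} if there are a set $V'\supseteq V$ with $|V'|=n+h$ and a successive approximation $G$ on $V'$ such that
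\[
F(X)=G(X)\cap V\qquad\text{for all }X\subseteq V.
\]
Such an $F$ is monotone and fixes $\emptyset$. Let $s_{n,h}$ be the number of these operators. Each of the first three hidden points doubles the exponent.

\begin{theorem}
For each fixed $h\ge0$, $\ \log s_{n,h}=\big(\min\{1,2^{h-3}\}+O(1/\log n)\big)\,nN_n$.
\end{theorem}

\begin{proof}
Let $h\le3$, and note that $N_{n+h}=(2^h+O(1/n))N_n$. The upper bound follows from $s_{n,h}\le s_{n+h}$ and Theorem \ref{main}. For the lower bound, apply Theorem \ref{free} to $V'$, choosing $a,b,c$ to include all hidden points. Then $\mathscr A\subseteq\Pow(V)$, so $s_{n,h}\ge|\mathscr A|^{|\mathscr A|}$. For $h>3$, use $s_{n,3}\le s_{n,h}\le D_n^{\,n}$.
\end{proof}

One might now expect a bounded number of hidden points to give every monotone operator which fixes $\emptyset$. The next theorem shows that almost a full second copy of $V$ is needed. The operator in (ii), and the use of the fact that two lines share only one point, come from Nechiporuk's lower bound for the size of monotone circuits \cite{Nec}. We use them to bound the working space instead.

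\begin{theorem}
(i) Every monotone operator $F$ on $\Pow(V)$ with $F(\emptyset)=\emptyset$ is realised with $n+3$ hidden points.

\vspace{1mm}
\noindent(ii) Some such operator requires at least $n-o(n)$ hidden points.
\end{theorem}

\begin{proof}
For (i), take as hidden points $a,b,c$ and a copy $\tilde v$ of each $v\in V$. For each non-empty $A\subseteq V$, apply $\Add_{A,\,A\cup\widetilde{F(A)}}$. By monotonicity, this takes $X\subseteq V$ to $X\cup\widetilde{F(X)}$. Now apply $L_{av}$ for all $v\in V$, and then $U_{v\tilde v}$ for all $v\in V$.

For (ii), let $q$ be the largest prime with $m=q^2+q+1\le n$. By the prime number theorem, $m=n-o(n)$. Put a projective plane of order $q$ on a subset $V_0\subseteq V$ of size $m$, and index its lines as $\Gamma_j$ with $j\in V_0$. Define
\[
F(X)=\{j\in V_0\mid\Gamma_j\cap X\ne\emptyset\}.
\]
Suppose that a product of steps $\gamma_T\cdots\gamma_1$ on $V'$ realises $F$, and put $G_t=\gamma_t\cdots\gamma_1$ for $0\le t\le T$. For $u\in V'$ let
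\[
I_t(u)=\{i\in V_0\mid u\in G_t(\{i\})\},\qquad J_t(u)=\{j\in V_0\mid u\notin G_t(V\setminus\Gamma_j)\}.
\]
If $i\in I_t(u)$ and $j\in J_t(u)$, then $i\in\Gamma_j$ by monotonicity. Hence $|J_t(u)|\ge2$ implies $|I_t(u)|\le1$. At time $t$, label $u$ with the line $\Gamma_j$ if $J_t(u)=\{j\}$. Label it with the point $i$ if $|J_t(u)|\ge2$ and $I_t(u)=\{i\}$. Otherwise leave it unlabelled.

Let $i\in\Gamma_j$. Then $j$ belongs to $F(\{i\})$ but not to $F(V\setminus\Gamma_j)$. Since the later steps are monotone, $G_t(\{i\})\not\subseteq G_t(V\setminus\Gamma_j)$ for every $t$. So some $u$ has $i\in I_t(u)$ and $j\in J_t(u)$. It follows that at every time, $i$ or $\Gamma_j$ occurs as a label.

Let $\alpha_t$ and $\beta_t$ be the numbers of points and of lines of the plane which do not occur as labels at time $t$. At time $0$, each $i\in V_0$ has label $i$, so $\alpha_0=0$. At time $T$, each $j\in V_0$ has label $\Gamma_j$, so $\beta_T=0$. A step changes at most two labels, and thus changes $\alpha_t-\beta_t$ by at most $4$. We may therefore fix a time at which these numbers, now written $\alpha$ and $\beta$, satisfy $|\alpha-\beta|\le4$.

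Let $A$ be the set of the $\alpha$ missing points. The $\beta$ missing lines are all disjoint from $A$. Counting incidences gives $\sum_j|\Gamma_j\cap A|=\alpha(q+1)$ and $\sum_j|\Gamma_j\cap A|^2=\alpha^2+\alpha q$. Put $\mu=\alpha(q+1)/m$. Since $(q+1)^2\ge m$, we have $\mu^2\ge\alpha^2/m$, and so
\[
\frac{\beta\alpha^2}{m}\le\beta\mu^2\le\sum_j\big(|\Gamma_j\cap A|-\mu\big)^2=\alpha^2+\alpha q-m\mu^2\le\alpha q .
\]
Thus $\alpha\beta\le qm\le m^{3/2}$, which gives $\alpha+\beta\le2m^{3/4}+4$. Each point of $V'$ has at most one label, so
\[
n+h\ge2m-\alpha-\beta\ge2m-2m^{3/4}-4=2n-o(n).\qedhere
\]
\end{proof}

\section{Conclusion}

On the logarithmic scale, layered rough approximations provide asymptotically one eighth of the monotone operators. The same constant gives the size of the largest family which they can permute freely. It is also the proportion of output sets above which they are controlled by boundedly many points.

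Two questions remain. The lower bound in Theorem \ref{main} has error $O(n^{-1/3})$ and the upper bound has error $O(1/\log n)$, so the true second-order term is not known. Our construction also uses many different equivalence relations. It would be interesting to know how many operators a fixed number of them can generate.

\end{document}
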